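# Distortion Exponents for Encoding a Torus with a Few Independent Firing Events

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network of $M$ neurons encodes a uniformly distributed point of a $d$-torus as $n$ conditionally independent firing events. Luttrell studied an upper bound on its mean squared reconstruction error, whose minimum has order $M^{-2/d}$ for every fixed $n$. Here the error itself is minimised over all encoders and decoders, with $n$ fixed and $M\to\infty$. It is shown that the exponent $2/d$ can be improved if and only if $d(n-1)>4$. The optimal exponent is found exactly for $n\le 2+\max(d/2,4/d)$, and to within a factor $\min(5/4,\,1+2/d)$ for all $n$ and $d$. On the 2-torus, up to logarithmic factors, the least error is $M^{-1}$ with one, two or three firing events, and $M^{-6/5}$ with four. The improved exponents are attained by a redundant form of factorial encoder. The lower bound allows arbitrary firing probabilities.

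## 1 Introduction

This paper asks how far the results of Luttrell [1] on encoding a torus can be improved when the network is large and few firing events are observed. In that work an input $\mathbf x$ causes $n$ random firing events among $M$ neurons, and the objective $D$ is twice the mean squared error with which $\mathbf x$ is reconstructed from them. To make the calculation tractable, $D$ is replaced by an upper bound $D_1+D_2$, which corresponds to a linear decoder.

Two solutions are compared in [1] on the 2-torus. A joint encoder tiles the torus with small cells, whereas a factorial encoder assigns half of the neurons to each of its two circles. The joint encoder is the better of the two for $M\gtrsim12$, and for large $M$ it gives

$$D_1+D_2\approx\frac{4\pi^2(2n-1)}{3n^2M}.$$

Thus extra firing events improve the constant but leave the power of $M$ unchanged. Appendix A of [1] notes that minimising $D_1+D_2$ need not minimise $D$, but does not quantify the loss.

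There is room for a large loss, because $n$ events have $M^n$ outcomes. Counting alone would permit an error of order $M^{-2n/d}$ on a $d$-torus. The obstacle is that all of the events are drawn from the same distribution. If few neurons respond to an input, the events often repeat one another. If many respond, each event says little about the input.

It is proved below that this conflict prevents any gain in the exponent when $d(n-1)\le4$, and that a gain is possible in every other case. The first gain therefore needs six events on a circle, four on a 2-torus, three in dimensions 3 and 4, and two in higher dimensions. The optimal exponent is determined at this first gain in every dimension, and also whenever $n\le2+d/2$. For the remaining values of $n$, the upper and lower exponents obtained here differ by a factor of at most $5/4$.

### 1.1 Quantisers and Population Codes

The closest earlier work falls into four groups.

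1. *Vector quantisation.* For $n=1$ the problem is ordinary quantisation, for which the order $M^{-2/d}$ is classical [2].

2. *Population coding.* Bethge, Rotermund and Pawelzik [3] showed that Fisher information is a poor guide to mean squared error when there are few spikes. Kim, Fiete and Schwab [4] obtained the scaling $M^{-2}\log M$ for unimodal tuning curves on a circle, by a heuristic argument and simulation. Grid codes can be exponentially accurate in $M$ [5, 6]. In [4–6] the expected number of spikes grows with the network, whereas here the number is fixed.

3. *Multilevel erasure coding.* Priority encoding transmission [7] protects successive parts of a message by Reed–Solomon codes of increasing dimension. Yeung and Zhang [8] proved that such layering is optimal for symmetric lossless coding. Tian, Mohajer and Diggavi [9] proved that it is within a constant number of bits of optimal for symmetric Gaussian multiple descriptions. The encoder below is the construction of [7], evaluated at a random point as in algebraic packet marking [10]. The induction in appendix B.3 is a pointwise version of the use of Han's inequality in [8, 9]. Those converses concern a prescribed set of descriptions of a long source block. Here the encoder need not split into descriptions, and $D$ can be dominated by events whose probability is a negative power of $M$.

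4. *Analogue modulation.* For a fixed number of Gaussian channel uses, the information-theoretic bound on mean squared error is attained up to a constant [11]. Here the counting bound is missed by a power of $M$ for every $n\ge2$. The division of the observations into two groups in appendix B.2 follows the idea of the straight-line bound of Shannon, Gallager and Berlekamp [12].

The main new step is the lower bound. I know of no earlier determination of the exponent for any $n\ge2$.

### 1.2 Structure of this Paper

Section 2 defines the model. Section 3 gives the encoder, and section 4 gives the lower bound. Section 5 identifies cases in which they agree, and section 6 bounds the gap for larger $n$. The proofs are in the appendices.

## 2 Basic Theoretical Framework

### 2.1 Objective Function

Let $\theta$ be uniform on $[0,1)^d$, and let

$$\mathbf x(\theta)=(\cos2\pi\theta_1,\sin2\pi\theta_1,\dots,\cos2\pi\theta_d,\sin2\pi\theta_d).$$

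If each coordinate of $\theta-\theta'$ is reduced modulo 1 to $[-\frac12,\frac12]$, then

$$4\|\theta-\theta'\|\le\|\mathbf x(\theta)-\mathbf x(\theta')\|\le2\pi\|\theta-\theta'\|.\tag{1}$$

An encoder is any measurable family of probabilities $\Pr(y|\mathbf x)$ on $y\in\{1,\dots,M\}$. A decoder is any function $\mathbf x'(y_1,\dots,y_n)$ with values in $\mathbb R^{2d}$. Their distortion is

$$D=2\int d\mathbf x\,\Pr(\mathbf x)\sum_{y_1,\dots,y_n}\ \prod_{i=1}^n\Pr(y_i|\mathbf x)\;\|\mathbf x-\mathbf x'(y_1,\dots,y_n)\|^2,\tag{2}$$

and $D^*(M)$ denotes its infimum over encoders and decoders. The product in (2) is the law of the first $n$ events from independent Poisson neurons, as in section 7 of [1].

Throughout, $n$ and $d$ are fixed and

$$\rho=2/d.$$

The symbols $c$ and $C$ denote positive constants that depend only on $n$ and $d$, and may change from line to line.

### 2.2 Joint and Factorial Encoding

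By (1), a ball of radius $\delta$ contains at most a fraction $\delta^d$ of the torus. Taking $\delta=(2M)^{-1/d}$ shows that any $M$ points $\mathbf z_y$ satisfy

$$\mathbb E\min_y\|\mathbf x-\mathbf z_y\|^2\ge\tfrac12(2M)^{-\rho}.\tag{3}$$

A joint encoder with non-overlapping cubic cells attains this order.

The quantity $D_1+D_2$ of [1] is the value of (2) for the linear decoder $\frac1n\sum_i\mathbf x'(y_i)$. It satisfies

$$D_1+D_2\ge D_1=\tfrac2n\,\mathbb E\|\mathbf x-\mathbf x'(y_1)\|^2.$$

Hence, by (3), its minimum over all encoders has order $M^{-\rho}$.

A better decoder alone does not change the exponent either. Suppose that at most $K$ neurons can respond to any one input. With probability at least $K^{-n}$ all of the events come from the most probable neuron, and the output is then one of the $M$ points $\mathbf x'(y,\dots,y)$. Therefore

$$D\ge K^{-n}(2M)^{-\rho}.$$

The encoders of the 2-torus in [1] have $K\le9$. Any gain in the exponent requires both a nonlinear decoder and an overlap $K$ that grows as a power of $M$.

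## 3 Redundant Factorial Encoding

The factorial encoder of [1] is an equal mixture of two modules, each of which quantises one angle. It fails whenever all of the events fall in the same module. The remedy is to use many modules, any few of which determine the input. This will be called a *redundant factorial encoder*.

### 3.1 Four Firing Events on a 2-Torus

Divide the 2-torus into $q\times q$ cells, labelled by pairs $(i_1,i_2)$ of elements of the finite field $\mathbb F_q$. Choose $k\le q$ slopes $a\in\mathbb F_q$. The module with slope $a$ has one neuron $(a,z)$ for each $z\in\mathbb F_q$. That neuron has firing probability $1/k$ if $i_1+ai_2=z$, and zero otherwise. Thus $M=kq$.

Events from any two different modules determine the cell. Four events all fall in one module with probability $k^{-3}$, so

$$D\le C(q^{-2}+k^{-3}).$$

The choice $q=2^{3b}$, $k=2^{2b}$ gives $D\le CM^{-6/5}$. With three events the corresponding expression is $q^{-2}+k^{-2}\ge2/M$, and nothing is gained. Section 4 shows that no other network improves on either exponent.

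### 3.2 The General Case

In general it pays to give more protection to the coarse digits of $\theta$ than to the fine ones. Call a list of integers $2\le j_1<\dots<j_h\le n$ a *schedule*. The digits are divided into $h$ levels, and level $l$ is made recoverable from any $j_l$ different modules. Put

$$j_{h+1}=n+1,\qquad r_l=\frac{j_{l+1}-j_l}{\rho j_l},$$

and define

$$\alpha_-=\max\left\{\rho,\ \max_{\text{schedules}}\ \frac{n+1-j_1}{1+\sum_{l=1}^h\max(1,r_l)}\right\}.\tag{4}$$

Here and below, a maximum over an empty set is omitted.

**Theorem 1.** *For all $n,d,M\ge1$,*

$$D^*(M)\le CM^{-\alpha_-}.$$

The proof is in appendix A.

## 4 Lower Bound for Arbitrary Encoders

Let

$$J=\left\lceil\frac{nd}{d+2}\right\rceil,$$

which is the least integer such that $\rho J\ge n-J$. Define

$$\beta_j=\frac{n+1-j}{\displaystyle1+\sum_{i=j}^{J-1}\frac1{\rho i}+\max\left(1,\frac{n+1-J}{\rho J}\right)},\qquad \alpha_+=\max\Big\{\rho,\ \max_{2\le j\le J}\beta_j\Big\}.\tag{5}$$

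**Theorem 2.** *For all $n,d\ge1$ and all sufficiently large $M$,*

$$D^*(M)\ge M^{-\alpha_+}(\log M)^{-C}.$$

The proof is in appendix B. In outline, and ignoring logarithmic factors, it runs as follows.

The encoder is first reduced to one in which each input excites $k$ neurons equally. Suppose that $j$ events resolve $t_j$ binary digits of each angle, with $t_0=0$. The digits that first become available at the $i$-th event use up $d(t_i-t_{i-1})/i$ bits of each neuron's label. After $t_j$ digits have been specified, the effective number of neurons is therefore at most

$$m_j=M\,2^{-d\sum_{i\le j}(t_i-t_{i-1})/i}.\tag{6}$$

Two inputs that are confused after $j$ events share at least one of their $k$ neurons. A counting argument shows that they also typically share a fraction at least $k/m_j$. All of the remaining events may fall on these shared neurons, which costs a distortion

$$4^{-t_j}\max\left(\frac1k,\frac k{m_j}\right)^{n-j}.$$

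Optimising the resulting inequalities over $k$ and the $t_j$ gives (5).

Full conditional independence is needed here, although the derivation of $D_1+D_2$ in [1] uses only pairwise independence. Appendix A gives an example showing that Theorem 2 is false under the weaker assumption.

## 5 Joint Versus Redundant Factorial Encoding

**Theorem 3.**

1. *If $d(n-1)\le4$, then $\alpha_-=\alpha_+=2/d$. If $d(n-1)>4$, then $\alpha_->2/d$.*
2. *If $n\le2+\max(d/2,4/d)$, then $\alpha_-=\alpha_+$.*

The proof is in appendix C.1. When the two exponents have a common value $\alpha$, Theorems 1 and 2 give

$$M^{-\alpha}(\log M)^{-C}\le D^*(M)\le CM^{-\alpha}.$$

By section 2.2, replacing $D$ by $D_1+D_2$ loses a power of $M$ exactly when $d(n-1)>4$.

For $d\ge2n$ one has $J=n$, and the optimal exponent simplifies to

$$\alpha=\max\left\{\frac2d,\ \max_{2\le j\le n}\ \frac{n+1-j}{1+\frac d2\left(\frac1j+\frac1{j+1}+\dots+\frac1n\right)}\right\}.$$

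Some values are listed below. An interval denotes $[\alpha_-,\alpha_+]$, and the first improvement on joint encoding is in bold.

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n=6$ |
|---|---|---|---|---|---|---|
| $d=1$ | 2 | 2 | 2 | 2 | 2 | **20/9** |
| $d=2$ | 1 | 1 | 1 | **6/5** | [3/2, 8/5] | [12/7, 30/17] |
| $d=3$ | 2/3 | 2/3 | **4/5** | [1, 12/11] | [6/5, 16/13] | [24/17, 32/21] |
| $d=4$ | 1/2 | 1/2 | **2/3** | 9/10 | [1, 9/8] | [6/5, 24/19] |
| $d=8$ | 1/4 | **1/3** | 6/13 | 3/5 | 9/13 | 5/6 |

The use of several levels matters. For $d=n=4$ the schedule $(2,3)$ attains the optimal exponent $9/10$, whereas the best one-level schedule gives $6/7$.

## 6 Larger Numbers of Firing Events

Outside the range of Theorem 3 the two exponents need not agree, but their ratio stays bounded.

**Theorem 4.** *For all $n,d\ge1$,*

$$\alpha_+\le\min\left(\tfrac54,\ 1+\tfrac2d\right)\alpha_-.$$

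*For $d=2$ and $n\ge3$,*

$$0.25\,n\le\alpha_-\le\alpha_+\le0.28\,(n+1).$$

The proof is in appendix C.2. On the 2-torus the exponent of $D_1+D_2$ is 1, and the counting bound allows an exponent $n$. For large $n$, the attainable exponent is therefore roughly 25 to 28 per cent of the counting bound.

## 7 Conclusions

For a fixed number of independent firing events, the joint encoder has the optimal distortion exponent exactly when $d(n-1)\le4$. In all other cases a redundant factorial encoder with a nonlinear decoder is better by a power of $M$. That encoder has the optimal exponent when $n\le2+\max(d/2,4/d)$, and always attains at least four fifths of it.

This advantage appears in large networks and does not depend on curvature, unlike the advantage of factorial encoding found in [1]. Indeed, the proofs also apply to a uniformly populated cube. The only change is to draw the shift in appendix B.1 from $[0,\frac12]^d$, at the cost of a factor $2^d$.

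The exact exponent for general $n$ remains open. On the 2-torus the first undecided case is $n=5$, where the bounds are $3/2$ and $8/5$. I have not determined whether the logarithmic factor in Theorem 2 is necessary, and no claim is made that these encoders arise from a learning rule.

## Appendix A: Distortion of the Redundant Factorial Encoder

This appendix proves Theorem 1. The exponent $\rho$ is attained by the joint encoder, so fix a schedule. It suffices to treat large $M$. Put

$$R=1+\sum_l\max(1,r_l),\qquad b=\left\lfloor\frac{\log_2M-n}R\right\rfloor,\qquad k=2^b,\qquad b_l=\lceil b\max(1,r_l)\rceil.$$

The field $F_l$ with $2^{b_l}$ elements contains $k$ distinct elements $\xi_{l,1},\dots,\xi_{l,k}$. Label the neurons by $(a,z_1,\dots,z_h)$, where $1\le a\le k$ and $z_l\in F_l$. This uses at most $2^{bR+h}\le M$ neurons.

Interleave the binary digits of $\theta_1,\dots,\theta_d$ into one sequence. By (1), its first $m$ bits determine $\mathbf x$ with squared error at most $C2^{-\rho m}$. For $l=1,\dots,h$ in turn, take the next $j_lb_l$ bits as the coefficients of a polynomial $f_l$ over $F_l$ of degree less than $j_l$. Assign probability $1/k$ to each of the neurons

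$$\big(a,f_1(\xi_{1,a}),\dots,f_h(\xi_{h,a})\big),\qquad a=1,\dots,k.$$

Let $\nu$ be the number of different values of $a$ observed, and let $l\in\{1,\dots,h+1\}$ be the least index with $\nu<j_l$. Interpolation recovers $f_1,\dots,f_{l-1}$. These contain at least

$$b\sum_{i<l}j_ir_i=b(j_l-j_1)/\rho$$

bits, so the squared error is at most $Ck^{j_1-j_l}$. Also

$$\mathbb P(\nu<j_l)\le\binom k{j_l-1}\left(\frac{j_l-1}k\right)^n\le n^nk^{j_l-1-n}.$$

Each value of $l$ therefore contributes at most $Ck^{-(n+1-j_1)}$ to $D$. Since $k\ge cM^{1/R}$, Theorem 1 follows. ∎

*Pairwise independent events.* For $n\ge2$, take $k=\binom n2$ modules and a single polynomial of degree less than $n-1$, over a field of size comparable to $M/k$. Choose the modules of the $n$ events uniformly, subject to exactly one pair of events sharing a module. Any given pair then coincides with probability $1/k$, so by symmetry the events are pairwise independent given $\mathbf x$. There are always $n-1$ different modules, so the distortion is at most $CM^{-\rho(n-1)}$. For $d=2$ and $n=3$ this is $CM^{-2}$, whereas $\alpha_+=1$.

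## Appendix B: Derivation of the Lower Bound

This appendix proves Theorem 2. Fix an encoder and a decoder with distortion $D$. Let $M$ be large, and put

$$L=2n\lceil\log_2M\rceil.$$

The notation $f\gtrapprox g$ means $f\ge L^{-C}g$, with $C$ depending only on $n$ and $d$.

### B.1 Reduction to Equal Firing Probabilities

Let $\lambda=\frac12(1-\frac1L)$. For a word $w=(w_1,\dots,w_L)$ with letters in $\{0,1\}^d$, put

$$\phi(w)=\tfrac12\sum_{l=1}^L\lambda^lw_l\in[0,\tfrac12]^d.$$

If $\theta_0$ is uniform, then so is $\theta_0+\phi(w)$ modulo 1. Hence there is a shift $\theta_0$ for which the distortion, averaged over the $2^{dL}$ inputs $\mathbf x_w=\mathbf x(\theta_0+\phi(w))$, is at most $D$.

Suppose that the longest common prefix of $w$ and $w'$ has length $t<L$. Then some coordinate of $\phi(w)-\phi(w')$ has magnitude at least

$$\tfrac12\lambda^{t+1}\left(1-\frac\lambda{1-\lambda}\right)\ge\frac{\lambda^{t+1}}{2L}.$$

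Using $(1-1/L)^L\ge1/4$ and (1) gives

$$\|\mathbf x_w-\mathbf x_{w'}\|\ge\frac{2^{-t}}{4L}.\tag{7}$$

For a given $w$, arrange the probabilities $\Pr(y|\mathbf x_w)$ in order as $\pi_1\ge\dots\ge\pi_M$. Grouping the indices into ranges $[k,2k)$ gives

$$1\le\sum_{k=1,2,4,\dots}k\pi_k,$$

where the sum has at most $L$ terms. So there are a power of two $k$ and a set $S_w$ of $k$ neurons, each of which has probability at least $1/(kL)$. A single value of $k$ serves for a set $\Omega$ of at least $2^{dL}/L$ words.

From now on, let $W$ be uniform on $\Omega$. Given $W$, let $Y_1,\dots,Y_n$ be independent and uniform on $S_W$. Write $W^t$ for the prefix of length $t$, and $Y^j=(Y_1,\dots,Y_j)$. The letter $p$ denotes the marginal and conditional mass functions in this experiment.

Each outcome has at most $L^{n+1}$ times the probability that it had with a uniform word and the original encoder. Consequently

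$$D\gtrapprox\mathbb E\|\mathbf x_W-\mathbf x'(Y^n)\|^2.\tag{8}$$

In addition, every prefix $u$ of length $t$ satisfies

$$p(u)\le L\,2^{-dt}.\tag{9}$$

### B.2 Two Inputs that Explain the Same Events

For $1\le j\le n$, draw $W'_j$ from the posterior distribution $p(\cdot|Y^j)$, independently of $W$ given $Y^j$. The triple $(W,W'_j,Y^j)$ has mass function

$$\frac{p(w)p(w')}{k^{2j}\,p(y)}\qquad\text{for }y\in(S_w\cap S_{w'})^j,\tag{10}$$

which is symmetric in $w$ and $w'$. Let $T_j$ be the length of the longest common prefix of $W$ and $W'_j$, and define their overlap as

$$\omega_j=\frac{|S_W\cap S_{W'_j}|}k.$$

Both sets contain $Y_1$, so $1/k\le\omega_j\le1$.

**Lemma 1.** $D\gtrapprox\mathbb E\big[4^{-T_j}\,\omega_j^{\,n-j}\,\mathbf 1(T_j<L)\big]$.

*Proof.* Put

$$e(w,y)=k^{-(n-j)}\sum_{z\in S_w^{\,n-j}}\|\mathbf x_w-\mathbf x'(y,z)\|^2.$$

By symmetry, $\mathbb E\,e(W,Y^j)$ and $\mathbb E\,e(W'_j,Y^j)$ both equal the right hand side of (8). Keep only those $z$ whose entries all lie in both $S_W$ and $S_{W'_j}$. Since $\|\mathbf a-\mathbf z\|^2+\|\mathbf b-\mathbf z\|^2\ge\frac12\|\mathbf a-\mathbf b\|^2$,

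$$e(W,Y^j)+e(W'_j,Y^j)\ge\tfrac12\,\omega_j^{\,n-j}\,\|\mathbf x_W-\mathbf x_{W'_j}\|^2.$$

Take expectations and apply (7). ∎

**Lemma 2.** *For $0\le t\le L$ and $\varepsilon>0$,*

$$\mathbb P\big(T_j\ge t\ \text{ and }\ \omega_j^{\,j}<\varepsilon\,k^j\,p(Y^j|W^t)\big)\le\varepsilon.$$

*Proof.* Below, $u$ runs over prefixes of length $t$ with $p(u)>0$. The words $w,w'\in\Omega$ extend $u$ and have $S_w\cap S_{w'}\ne\emptyset$. By (10) and the inequality $p(y|u)/p(y)\le1/p(u)$,

$$\begin{aligned}
\mathbb E\left[\mathbf 1(T_j\ge t)\,\frac{k^jp(Y^j|W^t)}{\omega_j^{\,j}}\right]
&=\sum_u\sum_{w,w'}\frac{p(w)p(w')}{|S_w\cap S_{w'}|^j}\sum_{y\in(S_w\cap S_{w'})^j}\frac{p(y|u)}{p(y)}\\
&\le\sum_u\sum_{w,w'}\frac{p(w)p(w')}{p(u)}\ \le\ \sum_up(u)=1.
\end{aligned}$$

Markov's inequality completes the proof. ∎

### B.3 The Resolution Reached by $j$ Events

Put $\varepsilon_j=L^{-2(n+1-j)}$ for $0\le j\le n$. Set $t_0=0$. For $j\ge1$, let $t_j$ be the least $t$ such that $\mathbb P(T_j=t)\ge\varepsilon_j/(L+1)$. It exists because $T_j$ takes at most $L+1$ values. Thus

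$$\mathbb P(T_j=t_j)\ge\frac{\varepsilon_j}{L+1},\qquad\mathbb P(T_j<t_j)\le\varepsilon_j.\tag{11}$$

The probability $\mathbb P(T_j\ge t)$ equals $\mathbb E\sum_up(u|Y^j)^2$, where the sum is over prefixes of length $t$. By the conditional Jensen inequality, this is non-decreasing in $j$. For $j\ge2$ it follows that

$$\mathbb P(T_j<t_{j-1})\le\varepsilon_{j-1}<\frac{\varepsilon_j}{L+1}.$$

Hence $t_0\le t_1\le\dots\le t_n$. Define $m_j$ by (6), so that $m_0=M$ and

$$m_j^{-j}=m_{j-1}^{-j}\,2^{d(t_j-t_{j-1})}.\tag{12}$$

The next lemma uses the Loomis–Whitney inequality in its functional form [13]. For $j\ge2$ and non-negative functions $f_1,\dots,f_j$ on $\{1,\dots,M\}^{j-1}$, it states that

$$\sum_{y\in\{1,\dots,M\}^j}\ \prod_{i=1}^jf_i(y_{-i})^{1/(j-1)}\le\prod_{i=1}^j\Big(\sum_zf_i(z)\Big)^{1/(j-1)},\tag{13}$$

where $y_{-i}$ is $y$ with its $i$-th entry removed.

**Lemma 3.** *For each $1\le j\le n$ there is a constant $C_j$, depending only on $n$ and $d$, such that the event*

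$$G_j=\big\{p(Y^j|W^{t_j})\ge L^{-C_j}m_j^{-j}\big\}$$

*satisfies*

$$\mathbb P(T_j\ge t_j\text{ and }G_j\text{ fails})\le(2n+3)\,\varepsilon_{j-1}.$$

*Proof.* The proof is by induction on $j$. Write $U=W^{t_{j-1}}$, $V=W^{t_j}$ and $\varepsilon=\varepsilon_{j-1}$. The first step is to show that

$$p(Y^j|U)\gtrapprox m_{j-1}^{-j}\tag{14}$$

outside an event of probability at most $(2n+1)\varepsilon$.

For $j=1$ the prefix $U$ is empty. The neurons with $p(y)<\varepsilon/M$ have total probability at most $\varepsilon$, which proves (14).

For $j\ge2$, put

$$Q(y|u)=\prod_{i=1}^jp(y_{-i}|u)^{1/(j-1)}.$$

By (13), $\sum_yQ(y|u)\le1$. Therefore $p(Y^j|U)\ge\varepsilon\,Q(Y^j|U)$ outside an event of probability at most $\varepsilon$.

By (11) and the induction hypothesis, $G_{j-1}$ fails with probability at most $\varepsilon_{j-1}+(2n+3)\varepsilon_{j-2}\le2\varepsilon$. The event $G_{j-1}$ depends only on $(W,Y^{j-1})$, and each pair $(W,(Y^j)_{-i})$ has that same distribution. Hence, outside an event of probability at most $2j\varepsilon$, all $j$ factors of $Q(Y^j|U)$ are $\gtrapprox m_{j-1}^{-1}$. This proves (14).

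Two further events are now excluded. First, $U$ takes at most $2^{dt_{j-1}}$ values, so

$$\mathbb P\big(p(U)<\varepsilon2^{-dt_{j-1}}\big)\le\varepsilon.$$

Second, given $(W,Y^j)$, the event $T_j\ge t_j$ has probability $p(V|Y^j)$, so

$$\mathbb P\big(T_j\ge t_j\text{ and }p(V|Y^j)<\varepsilon\big)\le\varepsilon.$$

On the remainder of the event $T_j\ge t_j$, Bayes' theorem together with (9), (12) and (14) gives

$$p(Y^j|V)=\frac{p(Y^j)\,p(V|Y^j)}{p(V)}\ge\frac{p(Y^j|U)\,p(U)\,p(V|Y^j)}{p(V)}\gtrapprox m_{j-1}^{-j}\,2^{d(t_j-t_{j-1})}=m_j^{-j}.$$

The excluded events have total probability at most $(2n+3)\varepsilon$. ∎

Now consider the event on which $T_j=t_j$, $G_j$ holds, and

$$\omega_j^{\,j}\ge\varepsilon_{j-1}k^jp(Y^j|W^{t_j}).$$

By (11) and Lemmas 2 and 3, its probability is at least

$$\frac{\varepsilon_j}{L+1}-(2n+4)\frac{\varepsilon_j}{L^2}\ge\frac{\varepsilon_j}{2L}$$

for large $M$. On this event $\omega_j\gtrapprox k/m_j$. Since $\omega_j\le1$, it follows that $m_j\gtrapprox k$.

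This also shows that $t_j<L$, because $t_j=L$ would give $m_j\le M2^{-dL/n}\le1/M$. Lemma 1 and the bound $\omega_j\ge1/k$ now yield, for every $1\le j\le n$,

$$m_j\gtrapprox k,\qquad D\gtrapprox4^{-t_j}\max\left(\frac1k,\frac k{m_j}\right)^{n-j}.\tag{15}$$

### B.4 Optimising the Parameters

For a sufficiently large constant $C$, put

$$A=\log_2\frac1D-C\log_2L,\qquad B=\log_2M+C\log_2L,\qquad\kappa=\log_2k,$$

$$s_j=B-\kappa-d\sum_{i\le j}\frac{t_i-t_{i-1}}i\qquad(0\le j\le n).$$

Then (15) implies that

$$s_j\ge0,\qquad A\le2t_j+(n-j)\min(\kappa,s_j)\qquad(1\le j\le n).$$

It remains to show that $A\le\alpha_+B$, and it may be assumed that $A>0$. Put $v_j=\max(0,A-2t_j)$. Then $v_0=A$, and for $j\ge1$

$$v_j\le(n-j)\min(\kappa,s_j),\qquad s_{j-1}-s_j\ge\frac{v_{j-1}-v_j}{\rho j}.\tag{16}$$

Since $n-J\le\rho J$, the first inequality gives $s_J\ge v_J/(\rho J)$. The second then gives

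$$s_{J-1}\ge\frac{v_{J-1}}{\rho J}.$$

If $J=1$, this says that $A\le\rho(B-\kappa)\le\rho B$, as required.

If $J\ge2$, then (16) also gives $s_{J-1}\ge v_{J-1}/(n+1-J)$. Define

$$g_i=\rho i\quad(i<J),\qquad g_J=\min(\rho J,\,n+1-J).$$

The minimality of $J$ implies that $g_1\le\dots\le g_J$. Summing the second inequality in (16) gives

$$B\ge\kappa+\sum_{i=1}^{J-1}\frac{v_{i-1}-v_i}{g_i}+\frac{v_{J-1}}{g_J}=\kappa+\frac A\rho-\sum_{i=1}^{J-1}\left(\frac1{g_i}-\frac1{g_{i+1}}\right)v_i.\tag{17}$$

The brackets are non-negative, so each $v_i$ with $i\ge1$ may be replaced by its upper bound $\min(A,(n-i)\kappa)$. The result is a continuous piecewise linear function of $\kappa\ge0$ that tends to infinity. Its minimum is therefore at $\kappa=0$, or at a breakpoint $\kappa=A/(n+1-j)$ with $2\le j\le J$.

At $\kappa=0$ its value is $A/\rho$. At the breakpoint indexed by $j$, the differences $v_{i-1}-v_i$ are zero for $i<j$ and equal to $\kappa$ for $j\le i<J$. Also $v_{J-1}=(n+1-J)\kappa$. The middle expression in (17) is then

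$$\frac A{n+1-j}\left(1+\sum_{i=j}^{J-1}\frac1{\rho i}+\frac{n+1-J}{g_J}\right)=\frac A{\beta_j}.$$

Thus $B\ge A/\alpha_+$, which proves Theorem 2. ∎

## Appendix C: Comparison of the Exponents

Theorems 1 and 2 imply that $\alpha_-\le\alpha_+$. Write $N=n+1$.

### C.1 Cases of Equality

This section proves Theorem 3.

If $d(n-1)\le4$, then every $\beta_j$ is at most $(n-1)/2\le\rho$. If $d(n-1)>4$, the schedule $(2)$ has $r_1=(n-1)/(2\rho)>1$. Its exponent is $2\rho r_1/(1+r_1)>\rho$. This proves part 1.

For part 2, the schedule $(j,j+1,\dots,J)$ has exponent exactly $\beta_j$, provided that $\rho i\le1$ for $j\le i<J$. This holds for every $j\ge2$ if either $J\le2$ or $J\le\lfloor d/2\rfloor+1$. There are three cases.

- If $n\le2+4/d$, then $nd/(d+2)\le2$, so $J\le2$.
- If $n\le2+d/2$ and $d$ is even, then $\frac{nd}{d+2}\le\frac{d(d+4)}{2(d+2)}<\frac d2+1$, so $J\le\frac d2+1$.
- If $n\le2+d/2$ and $d$ is odd, then $\frac{nd}{d+2}\le\frac{d(d+3)}{2(d+2)}<\frac{d+1}2$, so $J\le\frac{d+1}2$.

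In each case $\alpha_-\ge\alpha_+$. ∎

### C.2 Size of the Gap

This section proves Theorem 4. Since $\alpha_-\ge\rho$, the ratio bounds need only be proved for each $\beta_j$.

*The factor $1+\rho$.* Start at $j_1=j$, and put $j_{l+1}=\lceil(1+\rho)j_l\rceil$ for as long as the result is at most $J$. The resulting schedule has $j_h\le J<(1+\rho)j_h$. For $l<h$, every integer $i<j_{l+1}$ is less than $(1+\rho)j_l$. Hence

$$1\le r_l\le(1+\rho)\sum_{i=j_l}^{j_{l+1}-1}\frac1{\rho i}\quad(l<h),\qquad r_h\le(1+\rho)\left(\sum_{i=j_h}^{J-1}\frac1{\rho i}+\frac{N-J}{\rho J}\right).$$

Comparing (4) with (5) gives $\beta_j\le(1+\rho)\alpha_-$.

*A bound linear in $n$.* For $\gamma>0$,

$$\gamma-\ln\gamma\le1+2\rho-\ln(1+\rho)\quad\Longrightarrow\quad\beta_j\le\frac{\rho N}\gamma.\tag{18}$$

To prove this, note that $\max(\rho,z-1)-\ln z$ is minimised at $z=1+\rho$. Apply this with $z=N/J$, and use $\sum_{i=j}^{J-1}1/i\ge\ln(J/j)$. It follows that $\rho$ times the denominator of $\beta_j$ is at least

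$$2\rho-\ln(1+\rho)+\ln\frac Nj\ \ge\ \gamma-1-\ln\frac{\gamma j}N\ \ge\ \frac{\gamma(N-j)}N.$$

This proves (18). Its hypothesis holds for $\gamma=1$, so its conclusion also holds for every $\gamma\le1$.

*The 2-torus.* For $d=2$ the value $\gamma=25/7$ satisfies the hypothesis of (18). Thus $\alpha_+\le0.28N$ for $n\ge3$. The schedule $(\lfloor N/2\rfloor)$ has exponent $\lfloor N^2/4\rfloor/N\ge n/4$.

*The factor $5/4$ for $d=1$.* By Theorem 3 it may be assumed that $N\ge8$. Taking $\gamma=28/5$ in (18) gives $\beta_j\le5N/14$. The schedule $(\lceil N/3\rceil)$ has $r_1\le1$, and its exponent is at least $(N-1)/3\ge7N/24$. The ratio is at most $60/49<5/4$.

*The factor $5/4$ for $d\ge2$.* Put

$$\sigma=\sqrt\rho\le1,\qquad\mu=\frac{\rho N}{(1+\sigma)^2}.$$

By Theorem 3 it may be assumed that $N>3+\sigma^{-2}$, and in particular that $N\ge5$. It will be shown that $\beta_j\le\frac65\mu$ and $\alpha_-\ge\frac{24}{25}\mu$.

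For the first inequality take $\gamma=\frac56(1+\sigma)^2$. Only the case $\gamma\ge1$ needs proof. The function

$$f(\sigma)=1+2\sigma^2-\ln(1+\sigma^2)-\gamma+\ln\gamma$$

is positive where $\gamma=1$. It is also increasing, because

$$\begin{aligned}
3(1+\sigma)(1+\sigma^2)f'(\sigma)&=7\sigma^4+2\sigma^3+2\sigma^2-4\sigma+1\\
&=7\left(\sigma^2-\tfrac17\right)^2+2\sigma\left(\sigma-\tfrac25\right)^2+\left(\tfrac{28}5\sigma^2-\tfrac{108}{25}\sigma+\tfrac67\right),
\end{aligned}$$

and the last quadratic has negative discriminant. Thus (18) applies, and gives $\beta_j\le\frac65\mu$.

For the second inequality let $z=N/(1+\sigma)$. Let $i$ be the integer nearest to $z$, taking the lower one in a tie. Since

$$z\ge N-z=\frac{N\sigma}{1+\sigma}>\frac{3\sigma^2+1}{\sigma(1+\sigma)}\ge2,$$

one has $2\le i\le N-2$, and so $i(N-i)\ge6$.

The schedule $(i)$ has $r_1\ge1$. For $d=2$ this holds because $i=\lfloor N/2\rfloor$. For $d\ge3$, suppose instead that $r_1<1$. By integrality $d(N-i)\le2i-1$, so

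$$N-z-\tfrac12\le N-i\le\rho\left(i-\tfrac12\right)\le\rho z=\sigma(N-z).$$

Hence $(1-\sigma)(N-z)\le\frac12$. This is impossible for $d\ge4$, where $\sigma<3/4$. For $d=3$ it forces $N\in\{5,6\}$, and in both cases $i=3$ and $r_1\ge1$.

The reciprocal of the exponent of the schedule $(i)$ is therefore

$$\frac1{N-i}+\frac1{\rho i}=\frac1\mu\left(1+\frac{(z-i)^2}{i(N-i)}\right)\le\frac{25}{24\mu}.$$

Consequently $\beta_j\le\frac65\cdot\frac{25}{24}\,\alpha_-=\frac54\,\alpha_-$. ∎
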